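# Policy Testing with Fewer Samples than States

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy testing asks whether the value of a given policy in a discounted Markov decision process (MDP) exceeds a threshold. We study it under static sampling when the error probability $\delta$ is small but $\log(1/\delta)$ is much smaller than the number $N$ of states. For instances with bounded in-flow, the known instance-specific lower bound is of order $\log(1/\delta)$, while the algorithm that matches it as $\delta\to0$ takes at least $N$ samples. We show that for generic such instances with finitely many state labels, the optimal sample complexity is
$$(1+o(1))\,N^{1-1/k}\big(T^\sharp\log(1/\delta)\big)^{1/k}.$$
The integer $k$ is the least size of connected fragments of the transition graph whose frequencies force the answer. The constant $T^\sharp$ comes from a convex problem whose dimension does not depend on $N$. One test attains this complexity without knowing $k$ or $T^\sharp$, and it is correct on every transition kernel. We give a tight bound on $k$ in terms of the discount factor and the gap. For MDPs whose transitions depend only on the labels, $k\le2$ at every gap.

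## 1 INTRODUCTION

Before deploying a policy, one would like to certify from few sampled transitions that its value clears a threshold. Ariu, Wang, Proutiere and Abe (2026) formulated this problem for discounted MDPs with a static allocation $\omega$ of samples over state–action pairs. For a fixed MDP and $\delta\to0$, they identify the sample complexity as $T^\star_\omega(p)\log(1/\delta)$. Here $1/T^\star_\omega(p)$ is the $\omega$-weighted KL divergence from the true kernel $p$ to the non-convex set of kernels with the opposite answer.

When $\omega$ covers the states that the policy visits, $T^\star_\omega(p)$ stays bounded as the number of states grows (Remark 1). Yet their algorithm, PTST, begins by sampling every pair. Can a static sampler stop while almost all states are still unsampled? If so, what governs its stopping time?

We answer both questions throughout the range $1\ll\log(1/\delta)\ll N$. View a sample of $\epsilon N$ transitions as a directed graph. For small $\epsilon$, it breaks into fragments, of which about $N\epsilon^j$ have $j$ edges. Fragments below some size $k$ are plentiful, but a kernel with the opposite answer can imitate their frequencies. The evidence therefore comes from fragments of size $k$. Their counts behave like Poisson variables, and one can stop once $N\epsilon^k$ reaches $T^\sharp\log(1/\delta)$.

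The main difficulty is that the test must be correct on all kernels. These include kernels that route probability through a few heavily visited states, for which the Poisson description fails.

**Contributions.** (i) We prove an instance-specific lower bound of order $N^{1-1/k}\log^{1/k}(1/\delta)$ (Theorem 1). (ii) We give one test that matches it, including the constant, on all regular instances (Theorem 2). (iii) We show that an arbitrarily small perturbation makes any instance regular, with the same $k$ and nearly the same constant (Proposition 1). (iv) We bound $k$, and compute $T^\sharp$ for a family attaining the bound (§5).

## 2 RELATED WORK

Instance-optimal pure exploration usually fixes the model and lets $\delta\to0$ (Garivier and Kaufmann, 2016; Ariu et al., 2026). Simchowitz et al. (2017) exposed further terms at moderate confidence by averaging over permutations of the arms. We average over renamings of states. In offline reinforcement learning, Fonteneau et al. (2010) stitch single transitions into trajectories. Foster et al. (2022) prove worst-case lower bounds polynomial in the number of states under coverage and realizability.

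Exponents of the form $1-1/k$ are familiar in property testing. Raskhodnikova et al. (2009) obtain them from moment matching. Czumaj et al. (2016) test bounded-degree digraphs with sublinearly many out-edge queries, and Peng and Wang (2023) prove an $\Omega(N^{1-1/k})$ bound for subgraph-freeness in that model. Klusowski and Wu (2020) derive sampling lower bounds from graphs with matching small-subgraph counts, and our lower bound builds on that idea. These are worst-case results without sharp constants.

The closest sharp result is due to Huang and Meyn (2013), who determine the error exponents of uniformity testing on $N$ symbols from $n\ll N$ samples, at scale $n^2/N$. We know of no earlier instance-specific exponent or constant for policy testing with $o(N)$ samples.

## 3 PRELIMINARIES

### 3.1 Markov Decision Processes

Fix a finite action set, a discount factor $\gamma\in(0,1)$, and a *unit* of $m$ states. Each state $s$ has a known *label* $\ell(s)$, and several states may share a label. For $N\in m\mathbb N$, the state space consists of $N/m$ copies of the unit.

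The reward $r(s,a)$, the policy $\pi(a|s)$, the scaled initial probability $N\rho_s$ and the scaled allocation $w_{sa}=N\omega_{sa}>0$ are known. They depend on $s$ only through its label, and not on $N$. Units only fix the proportions of the labels: $\mathcal P_N$ is the set of *all* kernels on the $N$ states. We write
$$V_q=\mathbb E^\pi_q\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\Big]\ \text{ with } s_0\sim\rho,\qquad r^\pi(s)=\sum_a\pi(a|s)r(s,a).$$

### 3.2 Policy Testing

Shifting the rewards makes the threshold zero. A sample is a triple $e=(s,a,s')$, where $(s,a)$ is drawn independently from $\omega$ and $s'\sim q(\cdot|s,a)$. A test is *$\delta$-PC* if, for every $q\in\mathcal P_N$ with $V_q\ne0$, it stops almost surely and reports the wrong sign with probability at most $\delta$. Its number of samples is $\tau$.

A *renaming* is a label-preserving permutation of the states. It changes neither the known data nor the answer. We write $\overline{\mathbb E}_q[\tau]$ for the average of $\mathbb E[\tau]$ over all renamings of $q$. For tests that ignore state names, this is just $\mathbb E_q[\tau]$.

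We let samples arrive at the points of an independent Poisson clock of rate $N$. The samples $G_\epsilon$ received by time $\epsilon$ then form a Poisson process with intensity $\epsilon w_q(e)$, where $w_q(s,a,s')=w_{sa}q(s'|s,a)$. By optional stopping, $\mathbb E[\tau]$ is $N$ times the expected clock time at stopping.

### 3.3 Patterns

A *pattern* $F$ is an isomorphism class of weakly connected directed multigraphs with $|F|\ge1$ edges. Vertices carry labels, edges carry actions, and loops are allowed. For $|F|=j$, its *density* is
$$\lambda_F(q)=\frac1{N\,j!}\sum_{(e_1,\dots,e_j)\text{ forming }F}\ \prod_{i=1}^jw_q(e_i),$$
where triples may repeat. We write $\lambda_{\le k}$ and $\lambda_{<k}$ for the finite vectors of densities with $|F|\le k$ and $|F|<k$.

Let $Y_F$ be the number of *copies* of $F$ in $G_\epsilon$, that is, sets of $j$ samples forming $F$. Let $Z_F$ be the number of connected components isomorphic to $F$. Then $\mathbb E_qY_F=N\epsilon^{j}\lambda_F(q)$.

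### 3.4 Assumptions

**Assumption 1.** Kernels of positive value and of negative value both exist.

**Assumption 2.** The *instance* is a sequence $p=(p_N)$ with $p_N\in\mathcal P_N$ and $N\to\infty$. Its *in-flows* $\sum_{s,a}p_N(s'|s,a)$ are bounded uniformly in $s'$ and $N$. Moreover, $\lambda_F(p_N)\to\lambda_F$ for every $F$, and $V_{p_N}\to V_p>0$.

Under bounded in-flow, the limits always exist along a subsequence. Negative values are handled by negating $r$. Assumption 2 concerns only the true kernel and is not needed for correctness. All asymptotic statements about tests refer to the regime
$$N\to\infty,\qquad\delta\to0,\qquad\log(1/\delta)=o(N).$$

**Remark 1.** Under Assumption 2, $T^\star_\omega(p_N)=O(1)$. Choose $h$ so that rewards after time $h$ contribute less than $V_p/4$ in absolute value. For $t<h$, the law of $(s_t,a_t)$ under $p_N$ is at most a constant times $\omega$. The KL divergence between the $h$-step trajectory laws of $p_N$ and $q$ is therefore $O(\sum_{s,a}\omega_{sa}\mathrm{KL}_{sa}(p_N,q))$. If $V_q\le0$, Pinsker's inequality bounds it away from zero.

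## 4 LOWER BOUND

For $k\ge0$, define
$$\mathcal K_k=\text{closure of }\{(\lambda_{\le k}(q),V_q):q\in\mathcal P_N,\ N\in m\mathbb N\}.$$
Taking a disjoint union of kernels averages their densities and values. Hence $\mathcal K_k$ is convex. The least value compatible with the densities of $p$ up to size $k$ is
$$v_k=\min\{v:(\lambda_{\le k},v)\in\mathcal K_k\}.$$
These numbers are nondecreasing in $k$, and $v_0<0$.

**Definition 1.** The *order* of $p$ is $k=\min\{j:v_j>0\}$. Its *characteristic constant* is $T^\sharp=1/I_k$, where
$$I_k=\inf\{D_k(\nu):(\nu,v)\in\mathcal K_k,\ \nu_{<k}=\lambda_{<k},\ v\le0\},\qquad D_k(\nu)=\sum_{|F|=k}d(\lambda_F,\nu_F),\tag{1}$$
and $d(x,y)=x\log(x/y)-x+y$ is the KL divergence between Poisson laws.

Problem (1) is convex. The sublevel sets of $D_k$ in its feasible set are compact, so the infimum is attained when finite. Thus $I_k>0$ exactly when $v_k>0$.

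A lower bound needs alternatives that match the small patterns accurately at each $N$.

**Definition 2.** A *twin* of an instance of order $k$ is a sequence $q_N\in\mathcal P_N$ of disjoint unions of *pieces*, taken from a fixed finite list of kernels, such that:

- $(\lambda_{\le k}(q_N),V_{q_N})\to(\nu,v)$ with $v<0$;
- $\lambda_{<k}(q_N)=\lambda_{<k}(p_N)+O(1/N)$;
- $\lambda_F(p_N)=O(1/N)$ whenever $|F|\le k$ and $\nu_F=0$.

Its *cost* is $D_k(\nu)$. The instance is *regular* if $I_k<\infty$ and it has twins of cost arbitrarily close to $I_k$.

**Theorem 1.** If $p$ has order $k$ and a twin of cost $D$, then every family of $\delta$-PC tests satisfies
$$\liminf\frac{\overline{\mathbb E}_{p_N}[\tau]}{N^{1-1/k}\log^{1/k}(1/\delta)}\ge D^{-1/k}.$$
For regular $p$, the right side can be replaced by $(T^\sharp)^{1/k}$.

The proof is in Appendix B. The next result, proved in Appendix E, shows that regularity is generic. Let $\Lambda_{k-1}$ be the projection of $\mathcal K_{k-1}$ onto its density coordinates.

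**Proposition 1.** Let $p$ have order $k$.

(a) If $v_{k-1}<0$ and $\lambda_{<k}$ is in the relative interior of $\Lambda_{k-1}$, then $p$ is regular.

(b) Suppose $k=2$ and $v_1<0$. If the one-edge loops have densities $O(1/N)$ and all other one-edge patterns have positive limiting density, then $p$ is regular.

(c) There is a finite kernel $g$ with the following property. Adjoin copies of $g$ to $p_N$ so that they make up a limiting fraction $\eta$ of the states. For all small $\eta>0$, the new instance is regular and has order $k$. Its characteristic constant tends to $T^\sharp$ as $\eta\to0$.

## 5 THE ORDER OF AN INSTANCE

The statements of this section are proved in Appendix E.

**Proposition 2.** (a) With $\mathrm{sp}=\max_sr^\pi(s)-\min_sr^\pi(s)$, the order satisfies
$$k\le\left\lfloor\frac{\log\big(\mathrm{sp}/((1-\gamma)V_p)\big)}{\log(1/\gamma)}\right\rfloor.$$

(b) If $\sum_{s:\ell(s)=x}p_N(s'|s,a)$ depends only on $(x,a,\ell(s'))$, then $k\le2$.

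Part (b) covers MDPs that draw the next label from a law $\bar p(\cdot|\ell(s),a)$ and then draw a uniform state with that label. The test is not told that the kernel has this form, yet it stops after $O(\sqrt{N\log(1/\delta)})$ samples for every fixed gap and discount factor. If $\bar p$ has positive entries and $v_1\ne0$, such an instance is regular by Proposition 1.

**An example of every order $k\ge3$.** Take one action and uniform $\omega$. The unit consists of two chains
$$\mathsf G_0\to\dots\to\mathsf G_k,\qquad\mathsf B_0\to\dots\to\mathsf B_k,$$
with absorbing ends, and $p_N$ is a disjoint union of units. For $0<t<k$, the states $\mathsf G_t$ and $\mathsf B_t$ share a label; all other labels are distinct. Let $\rho$ be uniform on the copies of $\mathsf G_0$. Let $r=\mathbf 1_{\mathsf G_k}-\alpha\gamma^k$ with $\alpha\in(0,1)$. This instance is regular, has order $k$, and satisfies
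$$T^\sharp=\frac{k+1}{\log(1/\alpha)}.$$
For $\alpha<1-\gamma$, it attains the bound in Proposition 2(a).

## 6 OPTIMAL ALGORITHM

The test stops when the observed pattern counts fall in a box that is unlikely under every kernel of the opposite sign. For a vector $b$ and $\xi>0$, let $B(k,b,\xi;\epsilon)$ be the event that $G_\epsilon$ satisfies
$$\big|Y_F-N\epsilon^{|F|}b_F\big|\le\xi N\epsilon^{|F|}\quad(|F|\le k),\qquad\sum_{|F|=k+1}Y_F\le\xi N\epsilon^k.$$
Fix an enumeration $(k_h,b_h,\xi_h,\varsigma_h)_{h\ge1}$ of all choices of a size, a rational vector, a positive rational tolerance and a sign. Let $B_{h,i}$ be the corresponding event at clock time $(i/N)^{1/k_h}$.

> **Algorithm 1: Pattern test**
>
> 1. For $1\le h,i\le N$, call $(h,i)$ *valid* if $\mathbb P_q[B_{h,i}]\le\delta\,2^{-h-2}i^{-2}$ for every $q\in\mathcal P_N$ with $\varsigma_hV_q<0$.
> 2. Sample until clock time $1$. As soon as $B_{h,i}$ occurs for a valid pair, stop and output $\varsigma_h$.
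> 3. Otherwise, for $u=1,2,\dots$, wait for $4^u$ fresh samples of every pair. Form Hoeffding intervals for all kernel entries, with total failure probability $\delta2^{-u-1}$. Stop when all kernels in these intervals have values of one sign, and output it.

**Theorem 2.** Algorithm 1 is $\delta$-PC for every $N$ and $\delta$. On every instance of order $k$, regular or not,
$$\limsup\frac{\mathbb E_{p_N}[\tau]}{N^{1-1/k}\log^{1/k}(1/\delta)}\le(T^\sharp)^{1/k}.$$

Algorithm 1 ignores state names, so the two theorems combine.

**Corollary 1.** On every regular instance,
$$\inf_{\delta\text{-PC tests}}\overline{\mathbb E}_{p_N}[\tau]=(1+o(1))\,N^{1-1/k}\big(T^\sharp\log(1/\delta)\big)^{1/k}.$$

On these instances, $T^\star_\omega\log(1/\delta)$ is too small by a factor of at least order $(N/\log(1/\delta))^{1-1/k}$. Sampling every pair even once exceeds the optimum by a factor of order $(N/\log(1/\delta))^{1/k}$.

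Theorem 2 is proved in Appendix D. It rests on the following estimate, which places no restriction on the in-flows of $q$.

**Lemma 1.** For $0<c<I_k$, there is $\xi>0$ such that
$$\mathbb P_q[B(k,\lambda,\xi;\epsilon)]\le e^{-cN\epsilon^k}$$
whenever $q\in\mathcal P_N$, $V_q\le0$, $\epsilon\le\xi$ and $N\epsilon^k\ge1/\xi$.

The proof, in Appendix C, separates the states of large in-flow from the rest. The rest obeys Poisson tail bounds. States of large in-flow contribute essentially only star-shaped fragments, and we show that $\mathcal K_k$ already accounts for these.

## 7 LIMITATIONS AND DISCUSSION

The results are statistical. We have no efficient method for the calibration in step 1 of Algorithm 1, and no efficient description of $\mathcal K_k$. The labels, discount factor and gap are held fixed as $N$ grows. Pairs are drawn independently from $\omega$; the deterministic tracking used by PTST is a different sampling model, which our lower bound does not cover.

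For irregular instances, we prove the upper bound and, through Proposition 1(c), its optimality under small perturbations. An individual irregular instance may be easier. In particular, instances without short cycles lie on the boundary of $\Lambda_{k-1}$, and we give no general regularity criterion for them when $k\ge3$.

It also remains open how the complexity passes to $T^\star_\omega\log(1/\delta)$ once $\log(1/\delta)$ is comparable to $N$.

# Supplementary Materials

## A Poisson Estimates

We use three standard facts about a Poisson process $G$ with intensity $\mu$ on a finite set (Last and Penrose, 2017).

- *Mecke formula.* The expected sum of $f(e_1,\dots,e_j,G)\ge0$ over ordered tuples of distinct samples equals $\sum_{e_1,\dots,e_j}\prod_i\mu(e_i)\,\mathbb Ef(e_1,\dots,e_j,G+e_1+\dots+e_j)$.
- *Poincaré inequality.* $\operatorname{Var}f(G)\le\sum_e\mu(e)\,\mathbb E(f(G+e)-f(G))^2$.
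- *Harris inequality.* Increasing functions of $G$ are positively correlated.

A sample *touches* its source and its target.

**Lemma 2.** Let $Z=(Z',Z'')$ be a random vector with $Z'\in\mathbb N^{\mathcal F}$, where $\mathcal F$ is finite. Suppose that for each $F\in\mathcal F$ there is a square-integrable $A_F\ge0$ with
$$\mathbb E[Z_Ff(Z)]=\mathbb E[A_Ff(Z+\mathbf e_F)]\quad\text{for all bounded }f.$$
Put $\mu_F=\mathbb EZ_F=\mathbb EA_F$. Then the total variation distance between the law of $Z$ and $\bigotimes_F\mathrm{Poi}(\mu_F)\otimes\mathrm{Law}(Z'')$ is at most $\sum_{F:\mu_F>0}\sqrt{\operatorname{Var}(A_F)/\mu_F}$.

*Proof.* For any $E\subseteq\mathbb N$, the equation $\mu f(n+1)-nf(n)=\mathbf 1_E(n)-\mathrm{Poi}(\mu)(E)$ has a solution with $\|f\|_\infty\le\mu^{-1/2}$ (Barbour et al., 1992, Lemma 1.1.1). Apply this in coordinate $F$, letting $E$ depend on the other coordinates. Replacing $Z_F$ by an independent Poisson variable then changes any probability by at most
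$$\big|\mathbb E[(\mu_F-A_F)f(Z+\mathbf e_F)]\big|\le\sqrt{\operatorname{Var}(A_F)/\mu_F}.$$
Repeat with the marginal law of the remaining coordinates. ∎

The next lemma combines the disjoint-family argument of Erdős and Tetali (1990) with the lower-tail argument of Janson (1990).

**Lemma 3.** Suppose the triples touching any one state have total intensity at most $\kappa$. Fix $j$ and real numbers $(\theta_F)_{|F|=j}$. Put $W_F=Z_F$ if $\theta_F>0$, and $W_F=Y_F$ otherwise. Then
$$\log\mathbb E\,e^{\sum_F\theta_FW_F}\le\sum_F\big(e^{\theta_F}-1+(j+1)\kappa\big)\mathbb EY_F.$$

*Proof.* Let $H=\sum_{\theta_F\le0}|\theta_F|Y_F$, which is increasing in $G$. Expand $e^{\sum_{\theta_F>0}\theta_FZ_F}$ as a sum, over sets of components, of products of the factors $e^{\theta_F}-1$. Enlarge the sum to all sets of sample-disjoint copies of these patterns. The Mecke formula and monotonicity of $H$ bound the expectation in the lemma by
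$$\exp\Big(\sum_{\theta_F>0}(e^{\theta_F}-1)\mathbb EY_F\Big)\,\mathbb Ee^{-H}.$$

Let $M(t)=\mathbb Ee^{-tH}$. Adding a copy $C$ of $F$, with $\theta_F\le0$, raises $H$ by exactly $|\theta_F|$ if no sample touches the vertices of $C$. The Mecke formula also gives $\mathbb E[e^{-tH}\mathbf 1\{C\text{ is touched}\}]\le(j+1)\kappa M(t)$. Applying it once more to $-M'(t)=\mathbb E[He^{-tH}]$ yields
$$-\frac{M'(t)}{M(t)}\ge\big(1-(j+1)\kappa\big)\sum_{\theta_F\le0}|\theta_F|e^{-t|\theta_F|}\,\mathbb EY_F.$$
Integrate over $t\in[0,1]$. ∎

**Lemma 4.** Under $p_N$, for $\epsilon\le1$ and each fixed $F$ and $u\in\mathbb N$,
$$\mathbb E(Y_F-\mathbb EY_F)^{2u}=O\big((1+N\epsilon^{|F|})^u\big).$$

*Proof.* Write $Y_F=\sum_CU_C$, where $C$ ranges over multisets of triples forming $F$ and $U_C$ counts the occurrences of $C$. Expand the centered moment. Split each tuple $(C_1,\dots,C_{2u})$ into clusters connected through shared triples. Different clusters are independent, and a singleton cluster makes the term vanish. So there are at most $u$ clusters.

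For one cluster, the Harris inequality gives $|\mathbb E\prod(U_C-\mathbb EU_C)|\le4^u\,\mathbb E\prod U_C$. Summing over the possible clusters gives at most a constant times the expected number of connected sets of between $|F|$ and $2u|F|$ samples. By bounded in-flow, this is $O(N\epsilon^{|F|})$. ∎

## B Sample Complexity Lower Bound: Proof of Theorem 1

Fix $c>c'>D$. Put $L=\log(1/\delta)/c$ and $\epsilon=(L/N)^{1/k}$, so that $L\to\infty$ and $\epsilon\to0$.

**Step 1: reduction to component counts.** Two samples with the same vector $Z=(Z_F)_F$ differ by a renaming and a reordering. Let $\phi(z)$ be the probability that the test stops within the sample and answers $+$, when given a uniformly renamed and reordered sample with counts $z$. Correctness on all renamings gives
$$\mathbb E_q\phi(Z)\le\delta\quad\text{whenever }V_q<0.\tag{2}$$
It suffices to prove $\mathbb E_{p_N}\phi(Z)\to0$. The test then stops by time $\epsilon$ with probability at most $o(1)+\delta$, so $\overline{\mathbb E}_{p_N}[\tau]\ge(1-o(1))N\epsilon$. Letting $c\downarrow D$ gives the theorem.

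Call $F$ *active* if $|F|\le k$ and $\nu_F>0$. Split $Z=(Z',Z'')$ into active and inactive coordinates. Put $\mu_F=\mathbb E_{p_N}Z_F$ and $\Pi=\bigotimes_{F\text{ active}}\mathrm{Poi}(\mu_F)$.

**Step 2: the law under $p_N$.** For $|F|=j$, define
$$A_F=\frac{\epsilon^j}{j!}\sum_{(e_1,\dots,e_j)\text{ forming }F}\ \prod_iw_{p_N}(e_i)\ \mathbf 1\{\text{no sample touches their vertices}\}.$$
The Mecke formula gives the identity required in Lemma 2. Bounded in-flow gives $\mu_F=(1-O(\epsilon))N\epsilon^j\lambda_F(p_N)$.

Let $a(s)$ be the total coefficient of the terms of $A_F$ that involve the state $s$. Then $a(s)=O(\epsilon^j)$ and $\sum_sa(s)=O(\mu_F)$. By the Poincaré inequality,
$$\operatorname{Var}A_F=O(\epsilon)\sum_sa(s)^2=O(\epsilon^{j+1}\mu_F).$$
So the law of $Z$ is within $O(\epsilon)$ of $\Pi\otimes\mathrm{Law}(Z'')$.

**Step 3: planting the inactive components.** For a value $y$ of $Z''$, let $n_{sa}$ count the edges leaving $(s,a)$ in those components, and put $h(y)=\sum n_{sa}^2$.

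Under $p_N$, inactive components contain $O(\epsilon+N\epsilon^{k+1})=O(\epsilon L)$ samples in expectation. Pairs sampled more than $k$ times contribute $O(N\epsilon^{k+1})$ to $\mathbb Eh(Z'')$. Hence $\mathbb Eh(Z'')=O(\epsilon L)$. Call $y$ *typical* if $h(y)\le\sqrt\epsilon L$. Then $Z''$ is typical with probability $1-o(1)$.

Set aside pieces of $q_N$ comprising at least $L$ units and $O(L)$ states. Include in this *reserve* the $O(1)$ pieces in which an inactive pattern with fewer than $k$ edges has positive density.

Given a typical $y$, embed its components in the reserve. Give each pair they use its empirical transition law, and make the other reserve pairs absorbing. The resulting kernel $q^y$ has value $V_{q_N}+o(1)<0$. Since $n^n\ge n!$, its reserve produces exactly the embedded configuration with probability at least
$$e^{-O(\epsilon L)}\prod_{s,a}(\epsilon w_{sa}/n_{sa})^{n_{sa}}=e^{-o(L)},\tag{3}$$
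uniformly over typical $y$.

**Step 4: matching the means.** Let $Q$ be the law of the samples in the remaining pieces. Define $A_F$ for these pieces as in Step 2, and put $\mu'_F=\mathbb E_QZ_F=\mathbb E_QA_F$. For active $F$, we have $\mu'_F\sim N\epsilon^{|F|}\nu_F$.

Suppose $|F|=j<k$. If $u$ other samples touch a given copy of $F$, then
$$\Big|\mathbf 1\{u=0\}-\sum_{i<k-j}(-1)^i\binom ui\Big|\le\binom u{k-j}.$$
Summed over the copies of $F$, each $\binom ui$ becomes a fixed linear combination of the $Y_{F'}$ with $|F'|=j+i$. The densities of size below $k$ match up to $O(1/N)$, and the reserve has $O(L)$ states. Hence $\mu_F-\mu'_F=O(L)$. For active $F$, we obtain
$$\mu_F/\mu'_F=1+O(\epsilon^{k-|F|}),\qquad\text{and}\qquad\mu_F/\mu'_F\to\lambda_F/\nu_F\ \text{ if }|F|=k.\tag{4}$$

**Step 5: tilting.** For a large constant $b$, consider the box of vectors $t\ge0$ with $|t_F-1|\le b\epsilon^{k-|F|}$. Define a probability law $Q_t$ by
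$$\frac{dQ_t}{dQ}=e^{-\psi(t)}\,\mathbf 1\{Z''=0\}\prod_{F\text{ active}}t_F^{Z_F}.$$
The pieces remain independent. Under $Q$, a piece contains a component $F$ with probability $O(\epsilon^{|F|})$. The tilt therefore changes the law of each piece by $O(\epsilon^k)$ in total variation, and
$$\mathbb E_{Q_t}A_F=\mu'_F\big(1+O(\epsilon^k)\big).$$
By (4), the continuous map $t\mapsto(\mu_F/\mathbb E_{Q_t}A_F)_F$ sends the box into itself for small $\epsilon$. Let $t$ be a fixed point, which exists by Brouwer's theorem.

Under $Q_t$, the identity of Lemma 2 holds with $t_FA_F$, whose mean is exactly $\mu_F$. Each piece is nonempty with probability $O(\epsilon)$, so independence gives $\operatorname{Var}A_F=O(N\epsilon^{2|F|+1})$. Thus the law of $Z'$ under $Q_t$ is within $O(\epsilon)$ of $\Pi$.

**Step 6: the cost of the tilt.** The normalizing constant of one piece is
$$1+\sum_{F\text{ active}}(t_F-1)\mathbb E_QZ_F-Q(Z''\ne0)+O(\epsilon^{k+1}),$$
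where the counts refer to that piece. Indeed, an outcome with an active component $F$ and a further component has probability $O(\epsilon^{|F|+1})$, while $t_F-1=O(\epsilon^{k-|F|})$. The terms $Q(Z''\ne0)$ sum to $o(L)$ over the pieces. Hence $\psi(t)=\sum_F(t_F-1)\mu'_F+o(L)$.

For $\Gamma=\log(dQ_t/dQ)$, this gives
$$\mathbb E_{Q_t}\Gamma=\sum_{F\text{ active}}\big[\mu_F\log t_F-(t_F-1)\mu'_F\big]+o(L)=LD+o(L).$$
Here (4) shows that each term with $|F|<k$ is $O(N\epsilon^{2k-|F|})=O(\epsilon L)$, and that $t_F\to\lambda_F/\nu_F$ when $|F|=k$. By independence,
$$\operatorname{Var}_{Q_t}\Gamma=O\Big(\sum_FN\epsilon^{|F|}t_F\log^2t_F\Big)=O(L).$$
So $Q_t(\Gamma>c'L)\to0$. Applying (2) to $q^y$ and using (3),
$$e^{-cL}=\delta\ \ge\ e^{-o(L)}\,e^{-c'L}\big(\mathbb E_{Q_t}\phi(Z',y)-o(1)\big).$$
By Step 5, $\mathbb E_\Pi\phi(\cdot,y)\to0$ uniformly over typical $y$. Step 2 now gives $\mathbb E_{p_N}\phi(Z)\to0$. ∎

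## C Arbitrary Alternatives: Proof of Lemma 1

Suppose the lemma fails. Then there is a sequence with $\xi,\epsilon\to0$, $L=N\epsilon^k\to\infty$, $V_q\le0$ and $\mathbb P_q[B]>e^{-cL}$, where $B=B(k,\lambda,\xi;\epsilon)$. We pass to subsequences freely, and derive the contradiction $I_k\le c$.

We will construct nonnegative vectors $\nu$ along the sequence such that, for every $j\le k$ and every fixed $\theta$,
$$\sum_{|F|=j}\big[\theta_F\lambda_F-(e^{\theta_F}-1+o(1))\nu_F\big]\le c\,\mathbf 1\{j=k\}+o(1).\tag{5}$$
Taking $\theta\equiv-1$ shows that $\nu$ is bounded, so we may assume $\nu\to\bar\nu$. Since $d(x,y)=\sup_\theta[\theta x-(e^\theta-1)y]$, it follows that $\bar\nu_{<k}=\lambda_{<k}$ and $D_k(\bar\nu)\le c$. It then remains to show that $(\bar\nu,v)\in\mathcal K_k$ for some $v\le0$.

For $k=1$, take $\nu=\lambda_{\le1}(q)$. The one-edge counts are independent Poisson variables, so (5) is Chernoff's bound, and membership in $\mathcal K_1$ is immediate. From now on, let $k\ge2$.

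**Step 1: few samples enter hubs.** Let $X_s$ count the samples entering $s$. These are independent Poisson variables; call their means $x_s$. There is $b_k>0$ such that
$$\mathbb E\exp\Big(-\binom{X_s}{k+1}\Big)\le\exp\big(-b_k\min(x_s,x_s^{k+1})\big).$$
This follows from a Taylor expansion near $x_s=0$, from $\binom X{k+1}\ge X-k$ for large $x_s$, and from continuity in between. On $B$, we have $\sum_s\binom{X_s}{k+1}\le L$. Markov's inequality therefore forces
$$\sum_s\min(x_s,x_s^{k+1})=O(L).$$

Put $\eta=1/\log(1/\epsilon)$. Call $s$ a *hub* if $x_s>\eta$, and *busy* if $x_s>\eta^{k+1}$. Hubs are busy, and
$$R:=\sum_{s\text{ hub}}x_s=O(L\eta^{-k}),\qquad\#\{\text{busy states}\}=O\big(L\eta^{-(k+1)^2}\big)=o(L/\epsilon).\tag{6}$$

A *defect* is either a sample with a busy source, or a pair of samples in which one enters a hub from a non-busy state $s$ and the other touches $s$. By (6), the expected number of defects is
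$$\mu\le o(L)+R\cdot O(\eta^{k+1}+\epsilon)=o(L).$$
By the Mecke formula, $u$ sample-disjoint defects exist with probability at most $\mu^u/u!\le(e\mu/u)^u$. Choose $u=o(L)$ so that this is at most $e^{-cL}/2$. Let $B'$ be the part of $B$ on which no such $u$ defects exist. Then $\mathbb P_q[B']\ge e^{-cL}/2$.

**Step 2: proof of (5).** Let $G^\circ$ consist of the samples that do not enter a hub, with counts $Y^\circ_F$ and $Z^\circ_F$. Lemma 3 applies to $G^\circ$ with $\kappa=\eta+O(\epsilon)$.

A *star* is a $k$-edge pattern with $k$ distinct leaves pointing to a center. For a star $F$, let $S_F$ count the hubs that have the label of its center and receive exactly $k$ samples, with the source labels and actions of $F$. Put $S_F=0$ for all other patterns. Hubs contribute independently of each other and of $G^\circ$, each to at most one $S_F$. Hence
$$\log\mathbb E\,e^{\sum_F\theta_FS_F}\le\sum_F(e^{\theta_F}-1)\mathbb ES_F.$$

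A copy that is not a component extends to a connected set with one more sample. So on $B$, both $Y_F$ and $Z_F$ equal $(\lambda_F+o(1))N\epsilon^{|F|}$ for $|F|\le k$. We claim that on $B'$,
$$Z_F-o(N\epsilon^{|F|})\ \le\ Z^\circ_F+S_F\ \le\ Y^\circ_F+S_F\ \le\ Y_F+o(N\epsilon^{|F|}).\tag{7}$$

For $|F|<k$, this holds because only $o(L/\epsilon)$ components contain a hub.

For $|F|=k$, consider a component with no defect in which some sample enters a hub. That hub has no outgoing sample, and the sources of its incoming samples touch nothing else. So the component is a star counted by $S_F$, which gives the first inequality. Conversely, the samples entering a hub counted by $S_F$ form a copy of $F$ unless they include a loop or a repeated source. Either exception contains a defect, which gives the last inequality.

Define
$$\nu^\circ_F=\frac{\mathbb EY^\circ_F}{N\epsilon^{|F|}},\qquad\nu_F=\nu^\circ_F+\frac{\mathbb ES_F}L.$$
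Markov's inequality, Lemma 3 and (7) bound $\mathbb P_q[B']$ from above. Comparing with $e^{-cL}/2$ and dividing the exponents by $N\epsilon^j$ gives (5). We may assume $\nu^\circ\to\bar\nu^\circ$.

**Step 3: removing the hubs.** Adjoin $M=\lceil R/\epsilon\rceil+1$ units of absorbing states. By (6) and $k\ge2$, we have $M=o(N)$. Redirect every transition into a hub uniformly to the $M$ new copies of a state minimizing $r^\pi$. These copies have the least possible value, so no old state gains value. The new kernel $q'$ therefore has $V_{q'}\le o(1)$.

Sample $q'$ up to the same clock time $\epsilon$. Every state is touched with intensity $o(1)$, and every new state with intensity $O(\epsilon)$. A connected set of $j\le k$ samples is of one of three kinds.

- It lies among the old states. These sets are distributed as in $G^\circ$.
- It consists of loops at a new state. Their expected number is $O(M\epsilon^j)=o(N\epsilon^j)$.
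- It contains a redirected sample. Their expected number is $O(R)$, which is $o(N\epsilon^j)$ for $j<k$. For $j=k$, the redirected sample has a busy source, or it has a non-busy source and an adjacent sample. The computation for defects then gives $o(L)$.

Thus $\lambda_{\le k}(q')\to\bar\nu^\circ$, and $(\bar\nu^\circ,v)\in\mathcal K_k$ for some $v\le0$.

**Step 4: restoring the stars.** Consider a hub $s$ of label $x$ that receives intensity $y_{x'a}$ from source label $x'$ under action $a$. Its contribution to $\mathbb ES_F$ is $e^{-x_s}\sigma_F(x,y)$, where
$$\sigma_F(x,y)=\prod_{x',a}\frac{y_{x'a}^{\,n_{x'a}}}{n_{x'a}!}$$
if $F$ is a star with center label $x$ and $n_{x'a}$ leaves of type $(x',a)$. Otherwise $\sigma_F(x,y)=0$.

We show that $\mathcal K_k$ is closed under adding nonnegative multiples of $(\sigma(x,y),0)$. By homogeneity, we may assume $y$ is small. Take $n$ units and fix one state $s_0$ of label $x$. In each unit, let one state $s'$ of each label $x'$ move to $s_0$ under action $a$ with probability $y_{x'a}/w_{s'a}$. Make all other transitions loops.

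Among connected sets of at most $k$ transitions, only stars centered at $s_0$ involve $k$ states other than $s_0$. So this kernel has
$$nm\,\lambda_F=n^k\sigma_F(x,y)+O(n^{k-1})\qquad(|F|\le k).$$
Mix its point into any $z\in\mathcal K_k$ with weight $tmn^{1-k}$, and let $n\to\infty$. This gives $z+t(\sigma(x,y),0)\in\mathcal K_k$ for every $t\ge0$.

The vector $\bar\nu-\bar\nu^\circ$ is a limit of nonnegative combinations of such vectors $\sigma$. Since $\mathcal K_k$ is closed, $(\bar\nu,v)\in\mathcal K_k$. Hence $I_k\le c$. ∎

## D Sample Complexity Upper Bound: Proof of Theorem 2

**Correctness.** Step 2 of Algorithm 1 errs with probability at most $\sum_{h,i}\delta2^{-h-2}i^{-2}<\delta/2$. Step 3 errs with probability at most $\delta/2$, and it stops almost surely when $V_q\ne0$.

**Sample complexity.** Fix $0<c<I_k$ and take $\xi$ from Lemma 1. Choose $h$ with $k_h=k$, $\varsigma_h=+$, $\xi_h\le\xi/2$ and $\|b_h-\lambda_{\le k}\|_\infty\le\xi_h/2$. Put $\epsilon_i=(i/N)^{1/k}$. Then $B_{h,i}\subseteq B(k,\lambda,\xi;\epsilon_i)$.

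By Lemma 1, the pair $(h,i)$ is valid for $i_0\le i\le i_1$, where
$$i_0=(1+o(1))\log(1/\delta)/c,\qquad i_1=\lfloor\kappa N\rfloor,$$
and $\kappa>0$ is a small constant. Decrease $\kappa$ so that $\sum_{|F|=k+1}\mathbb E_{p_N}Y_F\le\xi_hi/2$ at these times. Lemma 4 then gives $\mathbb P_{p_N}[B_{h,i}^c]=O(i^{-u})$ for every fixed $u$.

Changing every kernel entry by at most $\zeta$ changes the value by $O(N\zeta)$. Since $V_{p_N}\to V_p>0$ and $\log(1/\delta)=o(N)$, step 3 takes $N^{O(1)}$ samples in expectation. Therefore
$$\mathbb E_{p_N}[\tau]\le N\epsilon_{i_0}+\sum_{i=i_0}^{i_1-1}N(\epsilon_{i+1}-\epsilon_i)\,O(i^{-u})+N^{O(1)}\,O(i_1^{-u}).$$
We have $N(\epsilon_{i+1}-\epsilon_i)\le N^{1-1/k}$. For large $u$, the last two terms are thus $o(N^{1-1/k})$. Letting $c\uparrow I_k$ completes the proof. ∎

## E Proofs of the Remaining Statements

### E.1 Proof of Proposition 1

We use two facts about convex sets (Rockafellar, 1970, §6). Linear maps send relative interiors onto relative interiors. The segment from a relative interior point to a point of the closure stays in the relative interior, except possibly at that endpoint.

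**(a)** These facts and $v_{k-1}<0$ give a point $(\lambda_{<k},v')\in\operatorname{ri}\mathcal K_{k-1}$ with $v'<0$. Lift it to $z^0\in\operatorname{ri}\mathcal K_k$. Every pattern has positive density in some kernel, so all densities are positive on $\operatorname{ri}\mathcal K_k$. Hence $I_k<\infty$.

Move a minimizer of (1) slightly toward $z^0$. This gives a feasible point $z\in\operatorname{ri}\mathcal K_k$ with negative value and cost arbitrarily close to $I_k$.

Points of actual kernels are dense in $\mathcal K_k$. So finitely many of them span a relative neighborhood of $z$. Since $\lambda_{<k}(p_N)\to\lambda_{<k}$, this neighborhood contains points $z_N\to z$ whose densities of size below $k$ equal $\lambda_{<k}(p_N)$. Round their mixture weights to whole numbers of pieces, and fill the remaining $O(1)$ states with absorbing units. The result is a twin.

**(b)** Define $\mathcal K'_j$ as $\mathcal K_j$, but using only loop-free kernels. We claim that for $j\le2$, every point of $\mathcal K_j$ whose one-edge loop densities vanish belongs to $\mathcal K'_j$.

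Take kernels converging to such a point. Replace each by two copies of itself, and let every loop switch copies. This removes the loops and preserves the value. Let $o_s$ and $\iota_s$ be the total $w_q$-weights of the loops at $s$ and of the transitions into $s$. Then $\sum_so_s=o(N)$, so the one-edge densities change by $o(1)$. When $j=2$, convergence of the two-edge densities gives $\sum_s\iota_s^2=O(N)$. Those densities change by $O(N^{-1}\sum_so_s(1+\iota_s))$, which is $o(1)$ by Cauchy–Schwarz. This proves the claim.

The one-edge densities of loop-free kernels fill a product of simplices. The limit $\lambda_{\le1}$ lies in its relative interior, and $\lambda_{\le1}(p_N)$ is within $O(1/N)$ of this product. The argument of (a) now applies inside $\mathcal K'_2$. The patterns of zero limiting density in the resulting twin are those containing a loop, and these have density $O(1/N)$ in $p_N$.

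**(c)** Choose a kernel $g$ with $V_g<0$ whose point lies in $\operatorname{ri}\mathcal K_k$. The perturbed densities are $\lambda^\eta=(1-\eta)\lambda+\eta\lambda(g)$. We have $\lambda^\eta_{<k}\in\operatorname{ri}\Lambda_{k-1}$, and
$$v_{k-1}(\lambda^\eta)\le(1-\eta)v_{k-1}+\eta V_g<0.$$
Since $\mathcal K_k$ is closed, $v_k$ is lower semicontinuous in the densities. So $v_k(\lambda^\eta)>0$ for small $\eta$. The order is therefore $k$, and (a) applies.

Mixing a feasible point of (1) with the point of $g$ gives $I_k(\lambda^\eta)\le(1-\eta)I_k$, by joint convexity of $d$. Conversely, feasible points of bounded cost stay bounded as $\eta\to0$, and their limits are feasible for $\lambda$. Lower semicontinuity of $d$ gives $\liminf I_k(\lambda^\eta)\ge I_k$. ∎

### E.2 Proof of Proposition 2

**(a)** The expected reward at time $0$ is known. At time $t\ge1$, it is a weighted sum over walks of length $t$, hence a fixed linear function of the $t$-edge densities. So $(\lambda_{\le j},v)\in\mathcal K_j$ implies
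$$|v-V_p|\le\gamma^{j+1}\mathrm{sp}/(1-\gamma).$$
The right side is less than $V_p$ for the stated value of $j$.

**(b)** Put $\iota_q(x,a,s')=\sum_{s:\ell(s)=x}q(s'|s,a)$, and let $\bar\iota(x,a,\ell(s'))$ be its value under $p_N$. Expanding the square shows that
$$\Phi(q)=\frac1N\sum_{x,a,s'}\big(\iota_q(x,a,s')-\bar\iota(x,a,\ell(s'))\big)^2$$
is an affine function of $\lambda_{\le2}(q)$. It vanishes at $p_N$. So $\lambda_{\le2}(q)\to\lambda_{\le2}$ implies $\Phi(q)\to0$.

One step under $q$ sends the law $f(\ell(s))/N$ to within $O(\sqrt{\Phi(q)})$ in $\ell_1$ of the law
$$s'\mapsto\frac1N\sum_{x,a}f(x)\pi(a|x)\bar\iota(x,a,\ell(s')).$$
This is the exact update under $p_N$. Kernels contract $\ell_1$, so by induction the expected rewards converge at each time. Hence $v_2=V_p>0$. ∎

### E.3 The Example

Here $m=2(k+1)$. In a *crossed* unit, the last transitions are $\mathsf G_{k-1}\to\mathsf B_k$ and $\mathsf B_{k-1}\to\mathsf G_k$. Among patterns with at most $k$ edges, crossing changes only the densities of the four complete paths from a start to an end.

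If a fraction $y$ of the units is uncrossed, the value and cost are
$$v=\frac{(y-\alpha)\gamma^k}{1-\gamma},\qquad D_k=\frac2m\big[d(1,y)+d(0,1-y)\big]=\frac{\log(1/y)}{k+1}.\tag{8}$$
Taking $0<y<\alpha$ shows that $v_{k-1}<0$, and gives sequences satisfying Definition 2 with cost tending to $\log(1/\alpha)/(k+1)$.

Conversely, let kernels $q$ converge to a feasible point $(\nu,v)$ of (1). Let $u_t$ be uniform on the copies of $\{\mathsf G_t,\mathsf B_t\}$, and view $q$ as a matrix. For $t<k$, the quantity $N\|u_tq-u_{t+1}\|_2^2$ is affine in $\lambda_{\le2}(q)$ and vanishes at $p_N$. The same holds for $N\|uq-u\|_2^2$, where $u$ is uniform on either end label. Since $k\ge3$, all these quantities tend to zero.

Started from $u_0$, the chain therefore traverses the layers in order with probability $1-o(1)$. It reaches each end label with probability $1/2+o(1)$, and leaves that label with probability $o(1)$ at each fixed later step.

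It follows that $m$ times the four complete-path densities in $\nu$ form a doubly stochastic $2\times2$ matrix. Call its diagonal entry $y$. Since $\rho\le2u_0$, the value $v$ is given by (8), so $y\le\alpha$. These four patterns alone contribute $\log(1/y)/(k+1)$ to $D_k(\nu)$.

Hence $I_k=\log(1/\alpha)/(k+1)>0$. The instance has order $k$ and is regular. ∎
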